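# A Short Convergence Proof for the Proximal-Like Algorithm with a Quasi D-Function on the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan and Chen (J. Optim. Theory Appl. 138:95–113, 2008) introduced a proximal-like algorithm, based on a quasi D-function, for minimizing a closed proper convex function under a second-order cone constraint. They assume that the constraint matrix has full column rank, that the objective is bounded below on the feasible set and finite at a strictly feasible point, and that the step sizes have a divergent sum. They show that the function values tend to the infimum and that, if a solution exists, the iterates are bounded and accumulate only at solutions. We give a short, self-contained proof of this theorem, including the well-definedness of the algorithm, under the same hypotheses. It rests on two algebraic identities and uses no differential or subdifferential calculus on the cone. The same identities show that, for a single cone and under these hypotheses, the whole sequence converges whenever a solution exists. This answers the question at the end of their paper.

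**Keywords** Bregman distances · Quasi D-functions · Proximal-like methods · Compensation identity · Convex second-order cone programming

## 1 Introduction

The subject of this paper is the convex second-order cone program (CSOCP)

$$\min\ f(\zeta)\quad\text{s.t.}\quad A\zeta+b\in\mathcal K^n .$$

Here $f:\mathbb R^m\to(-\infty,+\infty]$ is closed, proper and convex, $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^n$, and

$$\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$$

is the second-order cone (SOC).

Censor and Zenios [1] replaced the quadratic term of the proximal point algorithm by a Bregman distance, or D-function. Chen and Teboulle [2] analyzed the resulting method through a three-point inequality, and Auslender and Teboulle [3] developed this analysis into a general framework. Pan and Chen [4] carried the method over to the CSOCP. Their distance $H$, called a quasi D-function, is generated by $h(x)=\phi(\lambda_1(x))+\phi(\lambda_2(x))$, where $\lambda_1(x),\lambda_2(x)$ are the spectral values of $x$ and $\phi$ is a scalar kernel. Their main theorem is [4, Proposition 4.3], with well-definedness supplied by [4, Proposition 4.1]. Further distances and cones are treated in [5, 6].

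Once the three-point inequality is available, the theorem follows by a summation. The work lies in reaching that inequality and in keeping the iterates away from the boundary. In [4] this takes four steps:

1. differentiating $h$, by the Jacobian formula for SOC functions;
2. proving that $h$ is strictly convex;
3. proving that $h$ is boundary coercive;
4. applying subdifferential sum and chain rules to the subproblem and showing that the subdifferential is empty on the boundary.

A spectral lower bound for $H$ is needed as well, to control level sets. The shortest alternative known to us obtains steps 1–3 from the theory of spectral functions [7, 8] and then uses the optimality condition for essentially smooth kernels, as in [9, Lemma 2.4]. This moves the four steps into cited results, and the level sets still have to be controlled.

Our purpose is to show that these steps can be bypassed. We keep the remainder in the spectral lower bound of [4, Proposition 3.1 (c)], which turns it into an exact formula (Lemma 3.1). We then compare the minimizer of a subproblem with the points of a segment, using the compensation identity (Lemma 3.2). This gives one inequality, (10) below, from which interiority, the three-point inequality and uniqueness all follow. No result from the literature is used in the proof.

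The compensation identity is classical. Its use along a segment goes back to the work of Csiszár [10] and Topsøe [11] on information projections, and a similar comparison handles proximal steps in metric spaces [12, Chap. 4]. A segment toward an interior point also appears in the interiority proof of [4], and the final summation is the standard one of [2, 3]. Our contribution is to combine the two identities so that the separate analysis of $h$ becomes unnecessary.

Pan and Chen also ask which further conditions on $\phi$ make the whole sequence converge. The usual argument requires the distance from a limit point to the iterates to tend to zero. On compact domains with continuous Legendre kernels, this property holds for all convergent sequences only on polytopes [13]. Convergence of the iterates is obtained in [5] for a class of regularized distances, and in [14] for separable kernels. We show in Proposition 4.3 that, in the setting of [4], no further condition is needed. We have not found this result in the literature. The proof of the main theorem does not depend on it.

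Section 2 fixes the definitions. Section 3 proves the two identities, Sect. 4 treats the algorithm, and Sect. 5 concludes.

Throughout, $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, $\operatorname{int}$ and $\operatorname{bd}$ denote interior and boundary, and $\operatorname{dom}(f)$ is the set where $f$ is finite.

## 2 Preliminaries

For $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$, put

$$\lambda_1(x):=x_1-\|x_2\|,\qquad \lambda_2(x):=x_1+\|x_2\|,\qquad w_x:=\begin{cases}x_2/\|x_2\|,&x_2\neq0,\\ 0,&x_2=0.\end{cases}$$

Then $\mathcal K^n=\{\lambda_1\ge0\}$ and $\operatorname{int}(\mathcal K^n)=\{\lambda_1>0\}$, and $\|x\|\le\lambda_2(x)$ on $\mathcal K^n$. Since $\lambda_1$ is concave, an open segment in $\mathcal K^n$ lies in the interior as soon as one of its endpoints does.

The SOC function associated with a scalar function $g$ is

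$$g^{\rm soc}(x):=\tfrac12\Big(g(\lambda_1(x))+g(\lambda_2(x)),\ \big[g(\lambda_2(x))-g(\lambda_1(x))\big]w_x\Big).$$

The bracket vanishes when $x_2=0$, so the choice of $w_x$ there is immaterial. The trace is $\operatorname{tr}(x):=2x_1$, and the Jordan product is $x\circ y:=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$. Thus $\operatorname{tr}(x\circ y)=2\langle x,y\rangle$.

## 3 The Quasi D-Function and Its Properties

Given $\phi:\mathbb R_+\to\mathbb R$, let

$$d(s,t):=\phi(s)-\phi(t)-\phi'(t)(s-t),\qquad s\in\mathbb R_+,\ t\in\mathbb R_{++}.$$

The kernel $\phi$ is always assumed to satisfy the following conditions, which are those of [4].

**Property 3.1**

(a) $\phi\in C^1(\mathbb R_{++})$.

(b) *On $\mathbb R_+$, $\phi$ is continuous and strictly convex.*

(c) *The functions $d(\cdot,t)$, $t>0$, and $d(s,\cdot)$, $s\ge0$, have bounded sublevel sets.*

(d) *For each $s>0$, $\phi'(t)(s-t)\to-\infty$ as $t\downarrow0$.*

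By (b), $\phi'$ is strictly increasing, and $d(s,t)\ge0$ with equality only for $s=t$. By (b) and (d), $d(s,t)\to+\infty$ as $t\downarrow0$ for each $s>0$.

For $x\in\mathcal K^n$ and $y\in\operatorname{int}(\mathcal K^n)$, the quasi D-function of [4] is

$$H(x,y):=\operatorname{tr}\big[\phi^{\rm soc}(x)-\phi^{\rm soc}(y)-(\phi')^{\rm soc}(y)\circ(x-y)\big].$$

With $h(x):=\phi(\lambda_1(x))+\phi(\lambda_2(x))$ and $G(y):=2(\phi')^{\rm soc}(y)$, this reads

$$H(x,y)=h(x)-h(y)-\langle G(y),x-y\rangle. \tag{1}$$

We do not need to know that $h$ is convex or that $G$ is its gradient.

**Lemma 3.1** *For $x\in\mathcal K^n$ and $y\in\operatorname{int}(\mathcal K^n)$,*

$$\begin{aligned}H(x,y)={}&d(\lambda_1(x),\lambda_1(y))+d(\lambda_2(x),\lambda_2(y))\\&+\big[\phi'(\lambda_2(y))-\phi'(\lambda_1(y))\big]\big(\|x_2\|-\langle w_y,x_2\rangle\big),\end{aligned}\tag{2}$$

*and each of the three terms is nonnegative.*

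*Proof* Put $a_i:=\phi'(\lambda_i(y))$ and $\rho(x):=\|x_2\|-\langle w_y,x_2\rangle$. Then

$$\langle G(y),x\rangle=(a_1+a_2)x_1+(a_2-a_1)\langle w_y,x_2\rangle=a_1\lambda_1(x)+a_2\lambda_2(x)-(a_2-a_1)\rho(x).$$

Insert this in (1), together with its special case $x=y$, where $\rho(y)=0$. The result is (2). The terms are nonnegative because $d\ge0$, $a_2\ge a_1$ and $\|w_y\|\le1$. □

**Proposition 3.1**

(a) *$H$ is continuous and nonnegative on $\mathcal K^n\times\operatorname{int}(\mathcal K^n)$, and it vanishes exactly when its arguments coincide.*

(b) *If either argument is fixed, then $H$ has bounded sublevel sets in the other.*

(c) *If $x,y^j\in\operatorname{int}(\mathcal K^n)$ and $\{y^j\}$ converges to a point outside $\operatorname{int}(\mathcal K^n)$, then $H(x,y^j)\to+\infty$.*

*Proof* (a) The function $h$ is continuous. So is $G$, because the coefficient of the bounded vector $w_y$ vanishes where $y_2=0$. Clearly $H(y,y)=0$. If $H(x,y)=0$, the first two terms of (2) give $x_1=y_1$ and $\|x_2\|=\|y_2\|$. When $y_2\ne0$, the third gives $\langle w_y,x_2\rangle=\|x_2\|$. In either case $x=y$.

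(b) By the second term of (2) and Property 3.1 (c), $\lambda_2$ is bounded on such a set, and hence so is the norm.

(c) Since $\lambda_1(x)>0$ and $\lambda_1(y^j)\to0$, the first term of (2) tends to $+\infty$. □

The second identity is the compensation identity [10, 11].

**Lemma 3.2** *Let $x,z\in\mathcal K^n$, $\theta\in[0,1]$ and $p=(1-\theta)x+\theta z$. Then*

$$(1-\theta)H(x,y)+\theta H(z,y)-H(p,y) \tag{3}$$

*does not depend on $y\in\operatorname{int}(\mathcal K^n)$. If $p\in\operatorname{int}(\mathcal K^n)$, it equals $(1-\theta)H(x,p)+\theta H(z,p)$.*

*Proof* By (1), $H(\cdot,y)-h$ is affine, so (3) equals $(1-\theta)h(x)+\theta h(z)-h(p)$. For the last claim, take $y=p$. □

*Remark 3.1* The formula $G=\nabla h$ is a by-product. Indeed, on $\operatorname{int}(\mathcal K^n)$,

$$0\le H(x,y)\le H(x,y)+H(y,x)=\langle G(x)-G(y),x-y\rangle=o(\|x-y\|)\quad\text{as }x\to y.$$

Hence the two descriptions of the distance in [4, (27) and (28)] agree. We work with the second.

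## 4 Convergence of the Proximal-Like Algorithm for the CSOCP

Define the feasible and strictly feasible sets

$$\mathcal F:=\{\zeta\mid A\zeta+b\in\mathcal K^n\},\qquad \mathcal F^\circ:=\{\zeta\mid A\zeta+b\in\operatorname{int}(\mathcal K^n)\}.$$

The set $\mathcal F^\circ$ is the one written $\operatorname{int}(\mathcal F)$ in [4, (25)]. For $\zeta\in\mathcal F$ and $\xi\in\mathcal F^\circ$, let

$$\mathcal D(\zeta,\xi):=H(A\zeta+b,A\xi+b). \tag{4}$$

Given positive step sizes $\mu_k$, the algorithm is

$$\zeta^0\in\mathcal F^\circ, \tag{5}$$

$$\zeta^k=\operatorname*{argmin}_{\zeta\in\mathcal F}\big\{f(\zeta)+\mu_k^{-1}\mathcal D(\zeta,\zeta^{k-1})\big\},\qquad k\ge1. \tag{6}$$

The assumptions of [4] are:

(A1) $f_*:=\inf_{\mathcal F}f>-\infty$ and $\operatorname{dom}(f)\cap\mathcal F^\circ\ne\emptyset$.

(A2) $A$ has rank $m$.

Write $\mathcal F^*:=\{\zeta\in\mathcal F\mid f(\zeta)=f_*\}$ and $\sigma_N:=\mu_1+\dots+\mu_N$. By (A2), the affine map $\zeta\mapsto A\zeta+b$ is injective, and preimages of bounded sets are bounded. Therefore Proposition 3.1 and Lemma 3.2 hold with $\mathcal D,\mathcal F,\mathcal F^\circ$ in place of $H,\mathcal K^n,\operatorname{int}(\mathcal K^n)$.

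We first analyze a single step.

**Proposition 4.1** *Assume (A1)–(A2). Let $\xi\in\mathcal F^\circ$ and $\mu>0$, and put*

$$\Phi(\zeta):=\mu f(\zeta)+\mathcal D(\zeta,\xi),\qquad\zeta\in\mathcal F. \tag{7}$$

*Then $\Phi$ has a unique minimizer $\zeta^+$. It belongs to $\operatorname{dom}(f)\cap\mathcal F^\circ$ and satisfies*

$$\mathcal D(\zeta,\zeta^+)\le\Phi(\zeta)-\Phi(\zeta^+),\qquad\forall\zeta\in\operatorname{dom}(f)\cap\mathcal F. \tag{8}$$

*Proof* The function $\Phi$ is lower semicontinuous on the closed set $\mathcal F$ and finite somewhere. Its sublevel sets are bounded, because $\Phi\ge\mu f_*+\mathcal D(\cdot,\xi)$. So it has a minimizer $\zeta^+\in\operatorname{dom}(f)$.

Let $\zeta\in\operatorname{dom}(f)\cap\mathcal F$, and suppose that at least one of $\zeta,\zeta^+$ lies in $\mathcal F^\circ$. Then $\zeta_\theta:=(1-\theta)\zeta^++\theta\zeta$ lies in $\mathcal F^\circ$ for $0<\theta<1$. Minimality, the convexity of $f$ and Lemma 3.2 give

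$$\Phi(\zeta^+)\le\Phi(\zeta_\theta)\le(1-\theta)\Phi(\zeta^+)+\theta\Phi(\zeta)-(1-\theta)\mathcal D(\zeta^+,\zeta_\theta)-\theta\,\mathcal D(\zeta,\zeta_\theta). \tag{9}$$

Using $\mathcal D(\zeta^+,\zeta_\theta)\ge0$ and dividing by $\theta$, we obtain

$$\mathcal D(\zeta,\zeta_\theta)\le\Phi(\zeta)-\Phi(\zeta^+),\qquad 0<\theta<1. \tag{10}$$

First choose $\zeta\in\operatorname{dom}(f)\cap\mathcal F^\circ$, as (A1) allows. As $\theta\downarrow0$, we have $\zeta_\theta\to\zeta^+$ while the left side of (10) stays bounded. By Proposition 3.1 (c), $\zeta^+\in\mathcal F^\circ$.

Hence (10) holds for every $\zeta\in\operatorname{dom}(f)\cap\mathcal F$, and letting $\theta\downarrow0$ gives (8). If $\zeta$ is also a minimizer, then (8) gives $\mathcal D(\zeta,\zeta^+)=0$, so $\zeta=\zeta^+$. □

The next proposition is the main theorem of [4].

**Proposition 4.2** *Under (A1)–(A2), the algorithm (5)–(6) defines a unique sequence $\{\zeta^k\}\subset\mathcal F^\circ$, and*

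$$\sigma_N\big[f(\zeta^N)-f(\zeta)\big]+\mathcal D(\zeta,\zeta^N)\le\mathcal D(\zeta,\zeta^0),\qquad\forall\zeta\in\operatorname{dom}(f)\cap\mathcal F,\ N\ge1. \tag{11}$$

*Moreover:*

(a) *If $\sigma_N\to\infty$, then $f(\zeta^N)\to f_*$.*

(b) *If $\sigma_N\to\infty$ and $\mathcal F^*\ne\emptyset$, then $\{\zeta^k\}$ is bounded and all its accumulation points belong to $\mathcal F^*$.*

*Proof* Apply Proposition 4.1 inductively with $\xi=\zeta^{k-1}$ and $\mu=\mu_k$. The sequence is well defined in $\mathcal F^\circ$, and (8) becomes

$$\mu_k\big[f(\zeta^k)-f(\zeta)\big]+\mathcal D(\zeta^k,\zeta^{k-1})\le\mathcal D(\zeta,\zeta^{k-1})-\mathcal D(\zeta,\zeta^k). \tag{12}$$

Comparing $\zeta^k$ with $\zeta^{k-1}$ in (6) shows that $f(\zeta^k)\le f(\zeta^{k-1})$. Sum (12) over $k=1,\dots,N$, and use $f(\zeta^k)\ge f(\zeta^N)$ and $\mathcal D\ge0$. This gives (11).

(a) By (11), $\limsup_N f(\zeta^N)\le f(\zeta)$ for every $\zeta\in\operatorname{dom}(f)\cap\mathcal F$. Take the infimum over $\zeta$ and recall that $f(\zeta^N)\ge f_*$.

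(b) For $\zeta\in\mathcal F^*$, (11) gives $\mathcal D(\zeta,\zeta^N)\le\mathcal D(\zeta,\zeta^0)$. So the sequence is bounded by Proposition 3.1 (b). An accumulation point $\bar\zeta$ lies in the closed set $\mathcal F$, and $f(\bar\zeta)\le f_*$ by (a) and lower semicontinuity. □

*Remark 4.1* The intermediate conclusions of [4] are recovered as well. Those of [4, Proposition 4.2] follow at once from (11), (12) and the monotonicity of $f(\zeta^k)$. Next, put $x^k:=A\zeta^k+b$. Expanding (12) by (1) gives

$$f(\zeta)\ge f(\zeta^k)+\mu_k^{-1}\big\langle A^T[G(x^{k-1})-G(x^k)],\,\zeta-\zeta^k\big\rangle,\qquad\forall\zeta\in\mathcal F.$$

Since $\mathcal F$ is a neighborhood of $\zeta^k$ and $f$ is convex, this holds on all of $\mathbb R^m$. It is the subgradient inclusion of [4, Proposition 4.1].

This completes the proof of the theorem of Pan and Chen. We now answer the question in [4, Sect. 5].

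**Proposition 4.3** *Under (A1)–(A2), if $\sigma_N\to\infty$ and $\mathcal F^*\ne\emptyset$, then the sequence generated by (5)–(6) converges to a point of $\mathcal F^*$.*

*Proof* Let $x^k:=A\zeta^k+b$ and $S:=\{A\zeta+b\mid\zeta\in\mathcal F^*\}$, a convex subset of $\mathcal K^n$. By Proposition 4.2, $\{x^k\}$ is bounded and its accumulation points lie in $S$. By (12), $H(z,x^k)$ is nonincreasing, hence convergent, for every $z\in S$. In view of (A2), it suffices to show that any two accumulation points $u,v$ of $\{x^k\}$ coincide.

*Case 1: $S$ contains an interior point $z$ of $\mathcal K^n$.* Since $H(z,x^k)$ is bounded, $u$ and $v$ are interior by Proposition 3.1 (c). By continuity, $\lim_kH(u,x^k)$ equals both $H(u,u)=0$ and $H(u,v)$. Thus $u=v$.

*Case 2: $S\subset\operatorname{bd}(\mathcal K^n)$.* Then $u$, $v$ and $(u+v)/2$ are boundary points, so

$$\|u_2+v_2\|=u_1+v_1=\|u_2\|+\|v_2\|.$$

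By the equality case of the triangle inequality, $u$ and $v$ lie on one ray from the origin. Suppose $u\ne v$. After exchanging them if necessary, $u=\theta v$ with $0\le\theta<1$ and $v\ne0$. By Lemma 3.2,

$$(1-\theta)H(0,x^k)+\theta H(v,x^k)-H(u,x^k)$$

is independent of $k$. Hence $H(0,x^k)$ converges, whether or not $0\in S$. By (2),

$$H(0,x^k)=\delta(\lambda_1(x^k))+\delta(\lambda_2(x^k)), \tag{13}$$

where $\delta(t):=d(0,t)>0$ for $t>0$ and $\delta(0):=0$.

The function $\delta$ is continuous on $\mathbb R_+$, since $0\le\delta(t)\le\phi(0)-\phi(t)+t\phi'(1)$ for $0<t\le1$. It is strictly increasing, since

$$\delta(t)-\delta(s)=d(s,t)+s\,[\phi'(t)-\phi'(s)]>0,\qquad 0<s<t.$$

Pass to the limit in (13) along subsequences tending to $u$ and to $v$. As $\lambda_1(u)=\lambda_1(v)=0$, we get $\delta(\theta\lambda_2(v))=\delta(\lambda_2(v))$. This is impossible, because $\theta<1$ and $\lambda_2(v)>0$. □

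## 5 Conclusions

Under Property 3.1 and (A1)–(A2), the convergence theorem of Pan and Chen follows from the decomposition (2) and the compensation identity. The first reduces the required properties of $H$ to those of the scalar function $d$. The second takes the place of the optimality conditions for the subproblems. When the step sizes have a divergent sum and a solution exists, the same identities give convergence of the whole sequence. That last argument uses the fact that a convex subset of $\operatorname{bd}(\mathcal K^n)$ lies on a ray, and we make no corresponding claim for products of second-order cones or for the semidefinite cone.
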